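# RANDOMIZATION IS POLYNOMIALLY FASTER ON SOME POLYTOPES: MONOTONE GRADIENT SYSTEMS WITH SMALL HÖLDER EXPONENT AND NONSMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free schemes for convex constrained monotone equations, such as the Dai-Yuan type scheme of Waziri et al. [doi:10.3934/naco.2021044], choose their evaluation points deterministically. We show that this restriction can cost a polynomial factor. Suppose that the mapping is the gradient of a convex function and is Hölder continuous with exponent $0<\nu<1/27$. For every large $T$ there are a polytope and a residual tolerance for which every deterministic method needs $\Omega(T/\ln T)$ evaluations in the worst case, while a randomized method needs $O(T^{8/9+3\nu}\ln^4T)$ evaluations in expectation. We apply the construction to the minimization of 1-Lipschitz convex functions. For every small $\epsilon$ there is a polytope in the Euclidean unit ball on which accuracy $\epsilon$ costs $\Omega(\epsilon^{-2}/\ln(1/\epsilon))$ first-order queries deterministically, and $O(\epsilon^{-16/9}\ln^4(1/\epsilon))$ with randomization. To our knowledge, this is the first polynomial separation between the deterministic and randomized first-order complexity of minimizing a single convex function. Only evaluations are counted, and both the polytopes and the randomized method are obtained by existence arguments.

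*Mathematics Subject Classification.* Primary: 90C60, 90C25; Secondary: 65H10, 47H05.

*Key words and phrases.* Monotone equations, convex constraint, oracle complexity, randomized methods, nonsmooth convex optimization.

## 1. Introduction

We study the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega$ is a nonempty closed convex subset of a Euclidean space. The mapping $F$ is continuous, need not be differentiable, and is monotone:

$$\langle F(x)-F(y),x-y\rangle\ge 0\quad\text{for all }x,y. \tag{2}$$

A point $x\in\Omega$ with $\|F(x)\|\le\epsilon$ is called an $\epsilon$-solution. We call (1) a gradient system if $F=\nabla f$. In that case (2) says that $f$ is convex.

Many methods for large systems of this kind combine a conjugate gradient direction with the projection step of Solodov and Svaiter [21]. Liu and Feng [15] did so with the Dai-Yuan parameter [6]. Waziri et al. [23] modified that parameter using an idea from the method of Yuan et al. [25] for nonsmooth convex minimization, and proved global convergence for Lipschitz mappings. Li and Wang [13] designed a derivative-free scheme for systems with symmetric Jacobian. More recently, Hamiss et al. [9] studied projection schemes without Lipschitz continuity, and Kimiaei et al. [11] bounded the number of evaluations used by a family of such schemes.

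These schemes differ in how they compute the next point from earlier values of $F$, and they are compared mainly by evaluation counts. All of them are deterministic. It is therefore natural to ask whether the best deterministic rule is as good as the best rule of any kind.

For convex problems, the known results suggest that it is. On the classical domains, randomization does not improve the order of the first-order complexity; see Nemirovsky and Yudin [17] and Braun et al. [2]. Loginov et al. [16] recently reached the same conclusion, up to logarithms, for the $\ell_1$ ball under Euclidean smoothness. Duchi et al. [7] and Bubeck et al. [4] used random perturbations to reduce the number of parallel rounds, but not the total number of queries. Separations are known for other problems, such as finite sums with component oracles [24] and nonsmooth nonconvex minimization [10].

The aim of this article is to show that, for suitable constraint sets, the answer is negative. We prove two results.

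* For gradient systems with Hölder exponent $0<\nu<1/27$, there are polytopes $\Omega_T$ and tolerances $\epsilon_T$ for which deterministic methods need $\Omega(T/\ln T)$ evaluations, while a randomized method needs $O(T^{8/9+3\nu}\ln^4T)$ in expectation (Theorems 3.5 and 4.2).
* For 1-Lipschitz convex minimization to accuracy $\epsilon$, on a polytope depending on $\epsilon$, the corresponding counts are $\Omega(\epsilon^{-2}/\ln(1/\epsilon))$ and $O(\epsilon^{-16/9}\ln^4(1/\epsilon))$ (Theorem 5.1).

The lower bounds hold even for methods that see the convex function in an arbitrarily small neighborhood of each query. The randomized method uses only gradients.

The polytope is generated by the leaves of a binary tree of depth $T$, placed in dimension about $T^{10/9}$. An adversary can force a deterministic method to discover the tree a few levels at a time. In this dimension, random smoothing reduces the number of rounds to about $T^{7/9}$. The main work is to show that small samples suffice in each round, because the polytope can be described cheaply when directions arrive in few batches.

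We do not prove a separation for Lipschitz or non-gradient mappings. The polytopes are generated by exponentially many points, and we make no claim about arithmetic cost.

The article is arranged as follows. Section 2 gives the assumptions and constructs the constraint set. Section 3 presents the randomized method and its analysis. Section 4 compares it with all deterministic methods. Section 5 contains the application, and Section 6 concludes.

## 2. Preliminaries and the Constraint Set

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_U$ is the orthogonal projection onto a subspace $U$, and $C$ denotes absolute constants. For $0<\nu\le1$ we use two assumptions.

(i). There is $\bar x\in\Omega$ with $F(\bar x)=0$.

(ii). $F=\nabla f$ for a convex function $f$ on the whole space, and $\|F(x)-F(y)\|\le\|x-y\|^\nu$ for all $x,y$.

Assumption (ii) gives $f(y)\le f(x)+\langle F(x),y-x\rangle+\|y-x\|^{1+\nu}/(1+\nu)$. Take a step of length $\|F(x)\|^{1/\nu}$ along $-F(x)$, and note that $\bar x$ minimizes $f$ globally. This yields

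$$\frac{\nu}{1+\nu}\|F(x)\|^{(1+\nu)/\nu}\le f(x)-f(\bar x). \tag{3}$$

A method knows $\Omega$, $\nu$ and the tolerance. As in [23], it may evaluate $F$ outside $\Omega$. Its cost is the number of evaluations. A randomized method may also use random numbers, and $F$ is fixed before they are drawn.

Let $T\ge512$ be an integer, and put

$$n=\lceil T^{10/9}\rceil\ge 2T,\qquad R=\sqrt T,\qquad \kappa=320\,T/n .$$

A *node* is a word $w\in\{-1,1\}^j$ of length $|w|=j\le T$. Its prefix of length $i$ is written $w|i$. Words of length $T$ are *leaves*, and the others are *internal*. To each internal node $w$ we attach a unit vector $a_w\in\mathbf R^n$ that is orthogonal to the vectors attached to its proper prefixes. Define

$$p(w)=\sum_{j<|w|}w_{j+1}\,a_{w|j},\qquad K=\operatorname{conv}\{p(\sigma):\sigma\text{ a leaf}\},\qquad \Omega_T=K\times\{0\}\subset\mathbf R^{n+1}. \tag{4}$$

Then $K$ lies in the ball of radius $R$ about the origin, and

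$$\sigma_{j+1}\langle a_{\sigma|j},p(\sigma)\rangle=1\quad\text{for every leaf }\sigma\text{ and every }j<T. \tag{5}$$

Property (5) makes this a mistake tree in the sense of Littlestone [14]. The random choice below is in the spirit of tree codes [20].

A *segment* is a pair $(u,w)$ in which $u$ is a proper prefix of $w$. It *uses* the nodes $w|j$ with $|u|\le j<|w|$. Two segments are *disjoint* if they use no common node. A segment is *$U$-heavy* if

$$\|P_U(p(w)-p(u))\|^2>\kappa\,(|w|-|u|).$$

**Lemma 2.1.** *The vectors $a_w$ can be chosen so that, for every subspace $U$ of dimension at most $T$, every family of pairwise disjoint $U$-heavy segments has fewer than $n$ members.*

*Proof.* Choose the vectors in order of increasing word length. Take $a_w$ uniformly from the unit sphere orthogonal to the vectors of its proper prefixes. This sphere spans a space of dimension at least $n/2$. Conditionally on the earlier choices, the usual bound for the sphere gives

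$$\mathbb E\, e^{\langle c,a_w\rangle}\le e^{\|c\|^2/n}\quad\text{for every fixed }c. \tag{6}$$

Fix $n$ pairwise disjoint segments $(u_i,w_i)$. Let $X$ be the $n\times n$ matrix with columns $(p(w_i)-p(u_i))/\sqrt{|w_i|-|u_i|}$. Let $H$ be a fixed matrix with Frobenius norm $\|H\|_F\le1$. By disjointness, $\langle H,X\rangle=\sum_w\langle c_w,a_w\rangle$ for fixed vectors with $\sum_w\|c_w\|^2\le1$. Repeated use of (6) and Markov's inequality give

$$\mathbb P\{\langle H,X\rangle>\sqrt{20T}\}\le e^{-5nT}.$$

Take a $1/2$-net of the operator norm unit ball of $\mathbf R^{n\times T}$ and a $1/2$-net of the Frobenius unit ball of $\mathbf R^{T\times n}$. Each can be chosen with at most $5^{nT}$ members. There are at most $T2^{T+1}\le4^T$ segments, and hence at most $4^{nT}$ families.

Since $100^{nT}e^{-5nT}<1$, some choice of the vectors satisfies $\langle AW,X\rangle\le\sqrt{20T}$ for all families and all $A,W$ in the two nets. Passing from each net to its ball costs a factor of 2. Let the columns of $A$ be an orthonormal basis of $U$, padded with zeros. We obtain

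$$\|P_UX\|_F^2\le320\,T=\kappa n.$$

The $n$ segments therefore cannot all be $U$-heavy. □

We fix such vectors from now on. The next lemma shows that a point of $K$ can be described along a growing chain of subspaces with one short label per subspace, however many dimensions each step adds.

**Lemma 2.2.** *Let $r\ge1$ and $s\ge0$ be integers, and put*

$$\mathcal E_0=T,\qquad \mathcal E_s=\frac{2T}{s}+2\kappa T\lceil\log_2(r+1)\rceil^2\quad(s\ge1).$$

*Let $x\in K$ and $\{0\}=U_0\subset U_1\subset\dots\subset U_r$, with $\dim U_r\le T$. Write $Q_k=P_{U_k}-P_{U_{k-1}}$. There are labels $\lambda_k\in\{1,\dots,nT\}^s$, determined by $x,U_1,\dots,U_k$, and points $c_k$, determined by $\lambda_k,U_1,\dots,U_k$, such that*

$$\sum_{k=1}^r\|Q_k(x-c_k)\|^2\le\mathcal E_s. \tag{7}$$

*Proof.* For $s=0$ take $c_k=0$. Now let $s\ge1$.

We build prefix-closed sets $\emptyset=S_0\subset S_1\subset\dots\subset S_r$ of internal nodes. Start from $S_{k-1}$. While some $U_k$-heavy segment $(u,w)$ uses no node of the current set, select the first such segment in a fixed ordering and add all proper prefixes of $w$. Call the result $S_k$.

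The segments selected through stage $k$ are pairwise disjoint and $U_k$-heavy. Lemma 2.1 therefore gives $|S_k|\le(n-1)T$.

For a leaf $\sigma$, let $e_k(\sigma)$ be its shortest prefix outside $S_k$. This node has at most $|S_k|+1\le nT$ possible values, and their list is determined by $U_1,\dots,U_k$. A segment starting at $e_k(\sigma)$ uses no node of $S_k$, so it is not $U_k$-heavy. With $J=\lceil\log_2(r+1)\rceil$, we claim that

$$\Big\|\sum_{k=1}^rQ_k\big(p(\sigma)-p(e_k(\sigma))\big)\Big\|\le J\sqrt{\kappa T}. \tag{8}$$

We use the dyadic decomposition of Rademacher and Menshov. Write $e_k=e_k(\sigma)$, and set $Q_k=0$ and $e_k=\sigma$ for $r<k\le2^J$. The vector in (8) equals

$$\sum_{1\le k<j\le2^J}Q_k\big(p(e_j)-p(e_{j-1})\big).$$

Each pair $k<j$ belongs to exactly one product $I\times I'$, where $I$ and $I'$ are the left and right halves of a dyadic interval. With $i=\max I$ and $i'=\max I'$, the contribution of this product is

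$$\Big(\sum_{k\in I}Q_k\Big)\big(p(e_{i'})-p(e_i)\big).$$

It vanishes if $i>r$. Otherwise its squared norm is at most $\kappa(|e_{i'}|-|e_i|)$. Contributions of intervals of the same size are mutually orthogonal, and the corresponding lengths add up to at most $T$. Summing over the $J$ sizes proves (8).

By Maurey's sampling argument [19], there are leaves $\sigma^1,\dots,\sigma^s$, depending only on $x$ and $s$, with

$$\Big\|x-\frac1s\sum_ip(\sigma^i)\Big\|^2\le T/s.$$

Indeed, this bound holds in expectation for independent samples from a convex representation of $x$. Let $\lambda_k$ list the positions of $e_k(\sigma^1),\dots,e_k(\sigma^s)$ among their possible values, and put $c_k=\frac1s\sum_ip(e_k(\sigma^i))$. By (8),

$$\Big\|\sum_kQ_k(x-c_k)\Big\|\le\sqrt{T/s}+J\sqrt{\kappa T}.$$

The terms on the left are orthogonal, so (7) follows. □

## 3. The Randomized Method and Its Complexity

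In view of (3), we first minimize a convex function over $K$. Let $\mathcal C$ be the class of convex functions on $\mathbf R^n$ that are 1-Lipschitz on the ball $\|x\|\le R+2$. For each $f\in\mathcal C$, fix a minimizer $x_f$ over $K$ and write $f^*=f(x_f)$.

Let $0<\delta\le1$, and let $z$ be uniform on the ball of radius $\delta$. As in [7], put $f_\delta(y)=\mathbb Ef(y+z)$. Fix a finite $\delta/(2R)$-net $\mathcal G$ of the unit ball, contained in that ball. A *sample of $f$ at $y$* is $\nabla f(y+z)$, rounded to $\mathcal G$ by a fixed nearest-point rule. The gradient exists almost surely, so a sample costs one subgradient evaluation.

**Lemma 3.1.** *On $K$, the function $f_\delta$ is convex, satisfies $f\le f_\delta\le f+\delta$, and has a $(2\sqrt n/\delta)$-Lipschitz gradient. The distribution of a sample depends continuously on $y\in K$. Almost surely, a sample $g$ at $y$ satisfies*

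$$f(y)-f^*+\langle g,x_f-y\rangle\le3\delta. \tag{9}$$

*Proof.* Convexity is preserved by averaging. The two-sided bound follows from Jensen's inequality and Lipschitz continuity.

Let $\beta_n$ be the volume of the unit ball of $\mathbf R^n$. The total variation distance between $y+z$ and $y'+z$ is at most

$$\frac{\beta_{n-1}}{\beta_n}\frac{\|y-y'\|}{\delta}\le\frac{\sqrt n\,\|y-y'\|}{\delta}.$$

This proves continuity of the distribution. Since $\nabla f_\delta(y)=\mathbb E\nabla f(y+z)$, it also proves the gradient bound.

Finally, with $\tilde g=\nabla f(y+z)$,

$$f^*\ge f(y+z)+\langle\tilde g,x_f-y-z\rangle\ge f(y)+\langle\tilde g,x_f-y\rangle-2\delta.$$

Rounding changes the last inner product by at most $\delta$. □

The method uses the three sequences of the accelerated gradient scheme, with a free choice of centers as in accelerated level methods [12, 16]. A *center rule* $\mathcal V$ assigns a point of $K$ to every list of at most $rm$ elements of $\mathcal G$.

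**Algorithm 1**

**Step 0:** Choose $\delta$, integers $r\ge2$ and $m\ge1$, and a center rule $\mathcal V$. Set $x_0=v_0=\mathcal V(\emptyset)$ and $k=1$.

**Step 1:** Put $\theta_k=2/(k+1)$ and $y_k=(1-\theta_k)x_{k-1}+\theta_kv_{k-1}$.

**Step 2:** Obtain $m$ independent samples $G_k=(g_{k,1},\dots,g_{k,m})$ of $f$ at $y_k$.

**Step 3:** Put $v_k=\mathcal V(G_1,\dots,G_k)$ and $x_k=(1-\theta_k)x_{k-1}+\theta_kv_k$.

**Step 4:** If $k=r$, return $x_r$. Otherwise increase $k$ by one and go to Step 1.

We first find a good rule for each prior distribution on $f$, and then remove the prior by a minimax argument. Bubeck et al. [3] used this route for bandit optimization.

In the next two lemmas, $f$ is drawn from a finitely supported distribution on $\mathcal C$, and the rule is

$$v_k=\mathbb E[x_f\mid G_1,\dots,G_k]. \tag{10}$$

For the analysis only, after round $k$ we draw a function $f_k'$ from the conditional distribution of $f$ given $G_1,\dots,G_k$, using fresh randomness. We then draw $m$ independent samples $G'_k=(g'_{k,1},\dots,g'_{k,m})$ of $f'_k$ at $y_k$. Given the real samples, these auxiliary draws carry no information about $f$. Define

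$$\Delta_k=f(y_k)-f^*,\qquad \varphi_k(g)=\Delta_k+\langle g,x_f-y_k\rangle.$$

**Lemma 3.2.** *Under the rule (10),*

$$\mathbb E[f(x_r)-f^*]\le2\delta+\frac{2}{r(r+1)}\sum_{k=1}^rk\,\mathbb E\varphi_k(g'_{k,1})+\frac{4\sqrt n\,T}{\delta r^2}. \tag{11}$$

*Proof.* Put $L=2\sqrt n/\delta$ and

$$A_k=f_\delta(y_k)-f^*+\langle\nabla f_\delta(y_k),v_k-y_k\rangle.$$

Since $x_k-y_k=\theta_k(v_k-v_{k-1})$, smoothness and convexity give

$$f_\delta(x_k)-f^*\le(1-\theta_k)\big(f_\delta(x_{k-1})-f^*\big)+\theta_kA_k+\tfrac12L\theta_k^2\|v_k-v_{k-1}\|^2.$$

Multiplying by $k(k+1)$ and summing, we obtain

$$r(r+1)\big(f_\delta(x_r)-f^*\big)\le2\sum_kkA_k+2L\sum_k\|v_k-v_{k-1}\|^2.$$

The sequence $(v_k)$ is a martingale in the ball of radius $R$. Hence $\mathbb E\sum_k\|v_k-v_{k-1}\|^2\le T$.

Let $\bar g(f)$ be the mean of a sample of $f$ at $y_k$. Given $G_1,\dots,G_k$, the functions $f$ and $f'_k$ are independent and identically distributed. Therefore

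$$\mathbb E\langle g'_{k,1},x_f-y_k\rangle=\mathbb E\langle\bar g(f'_k),v_k-y_k\rangle=\mathbb E\langle\bar g(f),v_k-y_k\rangle.$$

We also have $\|\bar g(f)-\nabla f_\delta(y_k)\|\le\delta/(2R)$ and $f_\delta\le f+\delta$. Thus $\mathbb EA_k\le2\delta+\mathbb E\varphi_k(g'_{k,1})$, and (11) follows from $f\le f_\delta$. □

By (9), the real samples satisfy $\varphi_k(g_{k,i})\le3\delta$. We next show that the auxiliary samples rarely exceed this bound by much. Put

$$\ell=\ln(T/\delta),\qquad q_k(\tau)=\mathbb P\{\varphi_k(g'_{k,1})>3\delta+4\tau\}.$$

The proof combines Lemma 2.2 with the shuffled double sample of Steinke and Zakynthinou [22]. We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, with natural logarithms.

**Lemma 3.3.** *Suppose that $2rm\le T$ and that the rule (10) is used. For every $\tau>0$ and every integer $s\ge0$,*

$$\sum_{k=1}^rq_k(\tau)\le\frac{5\,\Gamma(\tau,s)}{2m}+11re^{-\ell}, \tag{12}$$

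*where*

$$\Gamma(\tau,s)=rs\ln(nT)+\frac{\ell\,\mathcal E_s}{\tau^2}+3+\frac{(2R+8R\ln r)\ln r}{\tau}.$$

*Proof.* We construct a description of $f$ that contains at most $\Gamma(\tau,s)$ units of information. We then show that every large value of $\varphi_k(g'_{k,i})$ uses up a constant amount of it.

*1. Shuffling the samples.* Let $B_k\in\{0,1\}^m$ be fresh uniform bits. Form an array $Z_k$ of $m$ ordered pairs, whose $i$th pair has $g_{k,i}$ in position $B_{k,i}$ and $g'_{k,i}$ in the other position. Let

$$\mathcal H_k=(Z_1,B_1,\dots,Z_k,B_k).$$

Given $\mathcal H_{k-1}$, the pair $(f'_k,G_k)$ has the same distribution as $(f,G_k)$. Hence, given $\mathcal H_{k-1}$ and $f'_k$, the $2m$ entries of $G_k$ and $G'_k$ are independent and identically distributed. It follows that $B_k$ is independent of $(\mathcal H_{k-1},Z_k)$.

*2. The description.* Let $U_k$ be the span of all entries of $Z_1,\dots,Z_k$. Then $\dim U_r\le2rm\le T$. Apply Lemma 2.2 to $x_f$, obtaining $\lambda_k$ and $c_k$. Put

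$$W_k=Q_k(x_f-c_k)+\gamma\xi_k,\qquad\gamma^2=\frac{\tau^2}{2\ell},$$

where the $\xi_k$ are standard Gaussian vectors, independent of each other and of everything else.

We also track the numbers $\Delta_k$. Set $\widehat\Delta_0=\Delta_0=0$. Let $j_k$ be $(\Delta_k-\widehat\Delta_{k-1})/\tau$ rounded to an integer toward zero, and put $\widehat\Delta_k=\widehat\Delta_{k-1}+\tau j_k$. Then $|\Delta_k-\widehat\Delta_k|\le\tau$, and

$$\tau|j_k|+|\Delta_k-\widehat\Delta_k|\le|\Delta_k-\Delta_{k-1}|+|\Delta_{k-1}-\widehat\Delta_{k-1}|.$$

Since $\Delta_1\le2R$ and $\|y_{k+1}-y_k\|\le2R(\theta_k+\theta_{k+1})$, summation gives

$$\tau\sum_k|j_k|\le2R+8R\ln r. \tag{13}$$

The description after round $k$ is $Y_k=(\lambda_i,W_i,j_i)_{i\le k}$.

*3. The information bound.* Let $\mu$ be the product of three distributions: the uniform distribution on $\{1,\dots,nT\}^s$, the centered Gaussian distribution with variance $\gamma^2$ in each coordinate, and the distribution on the integers with weights $\frac{r-1}{r+1}r^{-|j|}$. Define $D_0=0$ and

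$$D_k=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_k\mid\mathcal H_k)\,\big\|\,\mu^{\otimes k}\big).$$

By convexity of relative entropy, conditioning also on $f$ can only increase $D_r$. Given $f$ and $\mathcal H_r$, only the Gaussian terms are random, and the relative entropy equals

$$rs\ln(nT)+\frac1{2\gamma^2}\sum_k\|Q_k(x_f-c_k)\|^2+r\ln\frac{r+1}{r-1}+\ln r\sum_k|j_k|.$$

By (7) and (13), we conclude that $D_r\le\Gamma(\tau,s)$. On the other hand,

$$\begin{aligned}
D_k&=I(B_k;Y_k\mid\mathcal H_{k-1},Z_k)+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_k\mid\mathcal H_{k-1},Z_k)\,\big\|\,\mu^{\otimes k}\big)\\
&\ge I(B_k;Y_k\mid\mathcal H_{k-1},Z_k)+D_{k-1}.
\end{aligned}$$

For the inequality, discard the last triple of $Y_k$ and then average over $Z_k$. Consequently,

$$\sum_{k=1}^rI(B_k;Y_k\mid\mathcal H_{k-1},Z_k)\le\Gamma(\tau,s). \tag{14}$$

*4. Recovering the bits.* The data $(Y_k,\mathcal H_{k-1},Z_k)$ determine $y_k$, $\widehat\Delta_k$ and

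$$\widehat x_k=\sum_{i\le k}Q_i(c_i+W_i)=P_{U_k}x_f+\gamma\sum_{i\le k}Q_i\xi_i.$$

They therefore determine the function $\widehat\varphi_k(g)=\widehat\Delta_k+\langle g,\widehat x_k-y_k\rangle$.

Each entry $g$ of $Z_k$ lies in $U_k$ and has norm at most one. Given $f$ and $\mathcal H_k$, the number $\langle g,\widehat x_k-x_f\rangle$ is thus a centered Gaussian with variance at most $\gamma^2$. Fix $i\le m$. Except with probability $\zeta=4e^{-\ell}$, we have $|\widehat\varphi_k-\varphi_k|\le2\tau$ on both entries of the $i$th pair.

If exactly one entry of this pair satisfies $\widehat\varphi_k\le3\delta+2\tau$, let $O_i$ be its position. Otherwise put $O_i=*$. By (9),

$$\mathbb P\{O_i=B_{k,i}\}\ge q_k(\tau)-\zeta,\qquad\mathbb P\{O_i=1-B_{k,i}\}\le\zeta.$$

Let $\psi(o,b)$ equal $\ln(3/2)$ if $o=b$, equal $\ln(1/2)$ if $o=1-b$, and equal $0$ if $o=*$. If $b$ is a uniform bit independent of $o$, then $\mathbb Ee^{\psi(o,b)}=1$. The variational inequality for relative entropy therefore gives

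$$I(B_{k,i};O_i)\ge\mathbb E\psi(O_i,B_{k,i})\ge0.4\,q_k(\tau)-1.1\,\zeta.$$

The bits $B_{k,i}$ are independent of each other and of $(\mathcal H_{k-1},Z_k)$. Hence

$$I(B_k;Y_k\mid\mathcal H_{k-1},Z_k)\ge\sum_{i=1}^mI(B_{k,i};O_i)\ge m\big(0.4\,q_k(\tau)-1.1\,\zeta\big).$$

Together with (14), this proves (12). □

**Theorem 3.4.** *There are absolute constants $C_0$ and $T_0$ with the following property. Let $T\ge T_0$ and $0<\delta\le1$, and suppose that*

$$M:=C_0T^{8/9}\delta^{-2}\ln^4(T/\delta)\le T/2.$$

*Then there is a randomized method that, for every $f\in\mathcal C$, uses at most $M$ subgradients and returns $x\in K$ with $\mathbb Ef(x)-f^*\le12\delta$.*

*Proof.* Take

$$r=\lceil2n^{1/4}R/\delta\rceil\le CT^{7/9}/\delta,\qquad m=\lfloor M/r\rfloor.$$

For large $C_0$ we have $M/2\le rm\le M\le T/2$. The last term of (11) is at most $\delta$.

First fix a finitely supported prior and use the rule (10). Let $\tau$ range over the numbers $\delta,2\delta,4\delta,\dots$ that do not exceed $R$. There are at most $2\ell$ of them. Since $\varphi_k\le4R$ on the unit ball, integration of the tail gives

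$$\mathbb E\varphi_k(g'_{k,1})\le7\delta+4\sum_\tau\tau q_k(\tau).$$

For each $\tau$ choose $s_\tau=\lfloor\sqrt{T/r}/\tau\rfloor$. Lemmas 3.2 and 3.3 yield

$$\mathbb E[f(x_r)-f^*]\le10\delta+\frac{20}{rm}\sum_\tau\tau\,\Gamma(\tau,s_\tau)+176Re^{-\ell}. \tag{15}$$

The last term equals $176\delta/\sqrt T$, which is at most $\delta$ for large $T$.

We always have $\tau rs_\tau\le\sqrt{Tr}$. If $s_\tau\ge1$, then $T/(s_\tau\tau)\le2\sqrt{Tr}$. If $s_\tau=0$, then $T/\tau\le\sqrt{Tr}$. In both cases,

$$\tau\,\Gamma(\tau,s_\tau)\le C\Big(\ell\sqrt{Tr}+\frac{\ell^3\kappa T}{\delta}+R\ell^2\Big)\le\frac{C\ell^3T^{8/9}}{\delta},$$

with constants independent of $C_0$. For large $C_0$, the middle term of (15) is therefore at most $\delta$. Thus every finitely supported prior admits a center rule with average error at most $12\delta$.

It remains to remove the prior. Since $\mathcal G$ is finite, the center rules form a finite power of $K$, which is compact. By Lemma 3.1, the expected error on a fixed $f$ is continuous in the rule.

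Fix $f^1,\dots,f^N\in\mathcal C$. The vectors of their expected errors, under all probability distributions on rules, form a compact convex subset of $\mathbf R^N$. If this set missed $(-\infty,12\delta]^N$, separation would produce a prior under which every rule has average error above $12\delta$. Hence some distribution on rules works for all of $f^1,\dots,f^N$.

The distributions on rules form a weak-* compact set, and those that work for a given $f$ form a closed subset. By the finite intersection property, one distribution works for all $f\in\mathcal C$. Draw $\mathcal V$ from it and run Algorithm 1. □

We now return to (1), with the tolerance

$$\epsilon_T=\tfrac1{31}(20T)^{-\nu^2/(1+\nu)}. \tag{16}$$

**Theorem 3.5.** *Let $0<\nu<1/27$, and let $T$ be sufficiently large in terms of $\nu$. There is a randomized method that, for every $F$ satisfying Assumptions (i) and (ii) with $\Omega=\Omega_T$, finds an $\epsilon_T$-solution almost surely. Its expected number of evaluations of $F$ is at most $C_\nu T^{8/9+3\nu}\ln^4T$, where $C_\nu$ depends only on $\nu$.*

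*Proof.* If $\|x\|\le R+2$, then $\|F(x,0)\|\le(2R+2)^\nu\le(4R)^\nu$. Hence $f(\cdot,0)/(4R)^\nu$ belongs to $\mathcal C$. By Assumption (i), the minimum of $f(\cdot,0)$ over $K$ is $f(\bar x)$. Put

$$\eta=\frac{\nu}{1+\nu}\epsilon_T^{(1+\nu)/\nu},\qquad\delta=\frac{\eta}{24(4R)^\nu}=c_\nu T^{-3\nu/2},$$

where $c_\nu>0$ depends only on $\nu$.

Since $8/9+3\nu<1$, Theorem 3.4 applies for large $T$ and gives $\mathbb E[f(x,0)-f(\bar x)]\le\eta/2$. By Markov's inequality and (3), the point $(x,0)$ is an $\epsilon_T$-solution with probability at least $1/2$. Test it with one further evaluation, and repeat independently until the test succeeds. The expected number of runs is at most two. □

## 4. Comparison with Deterministic Methods and Discussion

We compare the method with every deterministic scheme by proving a lower bound. The classical resisting oracle [17] chooses directions orthogonal to earlier queries. Here it must also keep a solution inside $K$. The next lemma achieves this by encoding a leaf through the positions of prediction mistakes, a device from online learning [1].

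**Lemma 4.1.** *Let $1\le N<T/\log_2(8T^2)$. Suppose that, for $k=1,\dots,N$, a deterministic rule produces a point $x_k\in\mathbf R^n$ from vectors $b_1,\dots,b_{k-1}$. Then there are a leaf $\sigma$ and vectors $b_1,\dots,b_N$ such that, for every $k\le N$,*

$$\|b_k\|\le1,\qquad\langle b_k,x_i\rangle=0\quad(i\le k),\qquad\langle b_k,p(\sigma)\rangle\ge\tfrac12. \tag{17}$$

*Proof.* For each leaf $\sigma$, run the following procedure, which reads the letters of $\sigma$ in order.

At stage $k$, compute $x_k$ and the Gram-Schmidt basis of $E=\operatorname{span}\{x_1,\dots,x_k\}$. Round the coordinates of $P_Ep(\sigma)$ in this basis to the nearest multiples of $N^{-1/2}$. The resulting vector $\widehat p$ satisfies $\|\widehat p-P_Ep(\sigma)\|\le1/2$.

Predict the next unread letter $\sigma_{j+1}$ to be the sign of $\langle a_{\sigma|j},\widehat p\rangle$, with $\operatorname{sign}0=1$, and then read it. Continue until a prediction is wrong. At that point set

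$$b_k=\sigma_{j+1}P_{E^\perp}a_{\sigma|j}$$

and finish the stage. The first two conditions in (17) clearly hold. A wrong prediction implies $\sigma_{j+1}\langle a_{\sigma|j},\widehat p\rangle\le0$, so (5) gives

$$\langle b_k,p(\sigma)\rangle=1-\sigma_{j+1}\langle a_{\sigma|j},P_Ep(\sigma)\rangle\ge\tfrac12.$$

It remains to find a leaf for which all $N$ stages finish. Suppose that the letters of $\sigma$ run out first. Record the rounded coordinates and the positions of the mistakes. This record allows us to replay the procedure and recover every letter of $\sigma$.

There are at most $N$ rounded coordinates, each with at most $2\sqrt{TN}+2\le4T$ possible values. There are at most $(2T)^N$ possible sets of positions. Hence at most $(8T^2)^N<2^T$ leaves fail. □

**Theorem 4.2.** *Let $0<\nu\le1$ and $T\ge512$. Suppose that a deterministic method finds an $\epsilon_T$-solution for every $F$ satisfying Assumptions (i) and (ii) with $\Omega=\Omega_T$. Then it uses at least*

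$$\frac{T}{\log_2(8T^2)}-1$$

*evaluations in the worst case. This remains true if each evaluation reveals the germ of $f$ at the query point.*

*Proof.* We use a maximum of affine functions with local smoothing, as in Guzmán and Nemirovski [8]. The last coordinate will turn a function value into a residual.

Put $\rho=1/(20T)$ and $\omega=\rho^{\nu/(1+\nu)}$. Let $\chi$ be the convex nondecreasing function with $\chi(0)=0$ and $\chi'(u)=\min\{1,\max\{0,u\}\}$. For vectors $b_1,\dots,b_k$ of norm at most one, define

$$h_k(x)=\max_{i\le k}\Big\{\frac12-\frac{i}{4T}-\langle b_i,x\rangle\Big\}, \tag{18}$$

$$\tilde h_k(x)=\min_y\Big\{h_k(y)+\frac{\|x-y\|^2}{2\rho}\Big\},\qquad f_k(x,t)=\frac{\rho^\nu}{6}\,\chi\Big(\tilde h_k(x)-\frac t\omega\Big).$$

The Moreau envelope $\tilde h_k$ is convex and 1-Lipschitz, and its gradient is $(1/\rho)$-Lipschitz. It satisfies $h_k-\rho/2\le\tilde h_k\le h_k$, and the minimizing $y$ lies within distance $\rho$ of $x$. In particular, $f_k$ is convex, with

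$$\nabla f_k(x,t)=\frac{\rho^\nu}{6}\,\chi'\Big(\tilde h_k(x)-\frac t\omega\Big)\Big(\nabla\tilde h_k(x),-\frac1\omega\Big). \tag{19}$$

Consider two points at distance $d$. Between them, the factor $\chi'$ changes by at most $\min\{1,2d/\omega\}\le2(d/\omega)^\nu$. The vector factor has norm at most $2/\omega$ and changes by at most $\min\{2,d/\rho\}\le2(d/\rho)^\nu$. Hence $\nabla f_k$ changes by at most

$$\frac{\rho^\nu}{6}\big(4\omega^{-1-\nu}+2\rho^{-\nu}\big)d^\nu=d^\nu,$$

and Assumption (ii) holds.

Suppose that the method always uses at most $N-1$ evaluations, where $N<T/\log_2(8T^2)$. Regard its output as its $N$th query, repeating the output if it stops earlier. Answer its $k$th query $(x_k,t_k)$ according to $f_k$. This defines a rule as in Lemma 4.1, with $x_k=0$ wherever the method is undefined. Take $\sigma$ and $b_1,\dots,b_N$ from that lemma.

On the ball of radius $2\rho$ about $x_k$, the $k$th affine term of $h_N$ exceeds each later term by at least $1/(4T)-4\rho>0$. Thus $h_N=h_k$ on this ball, and $f_N=f_k$ near $(x_k,t_k)$. By induction, the simulated run is the actual run on $F=\nabla f_N$.

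By (17), $\tilde h_N(p(\sigma))\le0$. Hence $F(p(\sigma),0)=0$, and Assumption (i) holds. The output is feasible, so $t_N=0$. Moreover,

$$\tilde h_N(x_N)\ge\frac12-\frac N{4T}-\frac\rho2\ge\frac15.$$

The last coordinate of (19) now gives

$$\|F(x_N,0)\|\ge\frac{\rho^\nu}{30\,\omega}=\frac{\rho^{\nu^2/(1+\nu)}}{30}>\epsilon_T,$$

which is a contradiction. □

For $0<\nu<1/27$, Theorems 3.5 and 4.2 show that randomization saves a factor of order at least $T^{1/9-3\nu}/\ln^5T$. No deterministic choice of conjugate gradient parameter, spectral scaling or line search can recover this factor. Nor can a deterministic method that uses Jacobians where they exist, because these are determined by the germ of $f$.

## 5. Application in Nonsmooth Convex Minimization

**5.1. Background.** Consider the problem

$$\min_{x\in P}f(x), \tag{20}$$

where $P$ is a known compact convex subset of the Euclidean unit ball, and $f$ is convex and 1-Lipschitz on the whole space. A query returns the value of $f$ and its subgradient of least norm. The projected subgradient method reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ queries.

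Smaller sets can be easier. For mismatched $\ell_p$ geometries, Bullins et al. [5] obtained upper bounds through the sequential fat-shattering dimension and matched them, up to logarithms, with lower bounds from the ordinary fat-shattering dimension. The next result gives sets whose shape saves deterministic methods at most a logarithm, but saves randomized methods a power of $\epsilon$.

**5.2. The separation.**

**Theorem 5.1.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For every $0<\epsilon<\epsilon_0$ there is a polytope $P$ in the unit ball of $\mathbf R^n$, with $n\le C\epsilon^{-20/9}$, for which the following hold over the class of convex 1-Lipschitz functions.*

1. *Every deterministic method that solves (20) to accuracy $\epsilon$ uses at least $c\,\epsilon^{-2}/\ln(1/\epsilon)$ queries in the worst case.*
2. *Some randomized method uses at most $C\epsilon^{-16/9}\ln^4(1/\epsilon)$ queries, all within distance $\epsilon$ of $P$, and returns $x\in P$ with $\mathbb Ef(x)-\min_Pf\le\epsilon$ for every $f$ in the class.*

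*Proof.* Let $T=\lfloor1/(16\epsilon^2)\rfloor$ and $P=K/R$. For small $\epsilon$ we have $1/5\le R\epsilon\le1/4$. Replacing $f$ by $Rf(\cdot/R)$ preserves the Lipschitz constant and turns (20) into minimization over $K$ to accuracy $R\epsilon$.

The second statement is Theorem 3.4 with $\delta=1/60$.

For the first, repeat the simulation in the proof of Theorem 4.2, now answering the $k$th query according to $h_k$ in (18). As shown there, $h_N=h_k$ near $x_k$, so the simulated run is the actual run on $h_N$. If $N<T/\log_2(8T^2)$, then (17) gives

$$h_N(x_N)\ge\tfrac14,\qquad h_N(p(\sigma))\le-\tfrac1{4T}.$$

After $N-1$ queries, the error therefore exceeds $1/4\ge R\epsilon$. □

By (5), the set $K$ shatters a tree of depth $T$ with margin one, using unit linear functionals. The theorem therefore also shows that the sequential fat-shattering dimension of the feasible set is not a lower bound for randomized first-order complexity, even up to logarithmic factors.

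## 6. Conclusion

We have constructed polytopes on which a randomized method needs polynomially fewer evaluations than every deterministic method. This holds for convex constrained monotone gradient systems with Hölder exponent below $1/27$, and for Lipschitz convex minimization. On these problems, improving a deterministic search direction cannot give the optimal evaluation count.

We have not tried to optimize the exponents $8/9$ and $1/27$. It remains open whether the center rule can be computed efficiently. It also remains open whether a separation exists for general Lipschitz monotone mappings, the class considered in [23]. Our argument uses the convex potential in Lemma 3.2, so that case needs a different idea.
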